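# Optimal Kernel Learning Takes $n\sqrt n$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** FALKON attains the optimal learning rate of kernel ridge regression in about $n\sqrt n$ time, for every bounded kernel. Known lower bounds do not exclude a faster method: they either restrict the learner to querying kernel entries, or ask for a precision far beyond the statistical error. In this paper we bound the running time of *arbitrary* algorithms that are only required to generalize. Under the orthogonal vectors conjecture and a standard Diffie–Hellman assumption, we give one explicit kernel for which the exponent $3/2$ cannot be improved. This holds for training with $\sqrt n$ classes, and for training and predicting on $n$ points with scalar outputs. Test time $\sqrt n$ is also optimal, after any polynomial amount of training. We match these bounds with a direct solver that trains in $\widetilde O(n\sqrt n)$ time for any number of classes. Both the upper and the lower bounds extend to fast rates.

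## 1 Introduction

The number of examples needed to learn with a kernel is well understood [2]. Much less is known about the time needed. Rudi, Carratino and Rosasco [1] showed that $\widetilde O(n\sqrt n)$ operations suffice for optimal accuracy, and pointed out that the statistical lower bounds had no computational counterpart.

Two kinds of computational lower bounds are available. The first counts the kernel entries read by an algorithm that has no other access to the data [4, 5]. It does not cover methods that look at the inputs and at the formula of the kernel, such as random features, hashing, multipole expansions or neural networks. The second applies to all algorithms, but concerns solving the empirical problem to very high precision [6], which learning does not require.

We prove lower bounds with neither restriction. The algorithm may be designed for the kernel, may return any predictor, and only needs a small error on independent data. Under two standard assumptions from complexity theory and cryptography, we obtain the following, up to arbitrarily small powers of $n$.

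- Training with $T\le\sqrt n$ outputs takes time $n^{5/4}\sqrt T$. This is superlinear already for binary labels, and equals $n\sqrt n$ for $\sqrt n$ classes.
- With scalar outputs, each prediction takes time $\sqrt n$, even in large batches. Training and predicting on $n$ points thus takes time $n\sqrt n$.

With $T$ outputs FALKON costs $\widetilde O(n\sqrt n\,T)$. We remove the factor $T$, so that the upper and lower bounds for multiclass training meet.

Our kernel is built for the proof. It rules out a faster general-purpose kernel method, and says nothing about particular kernels such as the Gaussian. For training alone with scalar outputs, a gap between $n^{5/4}$ and $n^{3/2}$ remains.

Sect. 2 describes the setting, Sect. 3 introduces the kernel and the algorithm, and Sect. 4 states and discusses the results. Complete proofs are in the appendix.

## 2 Statistical and Computational Limits of Kernel Methods

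Let $K$ be a positive definite kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Examples $(x,y)$ are drawn from a distribution $\rho$. The output $y\in\mathbb R^T$ has at most one nonzero entry, of modulus at most one. This covers scalar regression ($T=1$) and classification ($y\in\{e_1,\dots,e_T\}$).

For $f\in\mathcal H^T$ put $\|f\|_{\mathcal H}^2=\sum_\ell\|f_\ell\|_{\mathcal H}^2$ and $\|f\|_\rho^2=\mathbb E\|f(x)\|^2$. We assume that $\mathbb E\|f(x)-y\|^2$ has a minimizer $f_{\mathcal H}\in\mathcal H^T$. The excess risk of $f\in\mathcal H^T$ is then
$$\mathcal R(f)=\|f-f_{\mathcal H}\|_\rho^2 .$$
The *basic class* $\mathcal P_T$ consists of the distributions with $\|f_{\mathcal H}\|_{\mathcal H}\le1$.

**Nyström methods and FALKON.** Given centers $\tilde x_1,\dots,\tilde x_M$, the Nyström estimator solves
$$(K_{nM}^\top K_{nM}+\lambda nK_{MM})\,\alpha=K_{nM}^\top Y ,\tag{1}$$
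where $Y$ is the $n\times T$ matrix of outputs. FALKON applies conjugate gradient to (1), with a preconditioner computed from $K_{MM}$.

*Computations.* Forming (1) costs $O(nM^2)$. FALKON costs $\widetilde O(nMT+M^3)$.

*Statistics.* With $M=\widetilde O(\sqrt n)$ the excess risk is $O(n^{-1/2})$, which is the minimax rate [1, 2, 3].

**Arbitrary algorithms.** A learner can postpone all its work to prediction time, so a general lower bound must ask for some predictions. An *$(n,m)$-algorithm* is a randomized word-RAM program that receives $n$ examples and $m$ test inputs $x'_t$, all independent, and writes $\hat y_1,\dots,\hat y_m\in\mathbb Q^T$. It has *accuracy $\varepsilon$* on a class if, for every $\rho$ in the class,
$$\frac1m\sum_{t=1}^m\|\hat y_t-f_{\mathcal H}(x'_t)\|^2\le\varepsilon\quad\text{with probability at least }0.99 .$$
We write $O^*(\mathsf t)$ for time $O(\mathsf t\,D^c)$, where $D$ is the largest bit length of an input or output in the data and $c$ is any constant. This absorbs the cost of a kernel evaluation.

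Unconditional superlinear lower bounds in this model are beyond current techniques. Our first assumption follows from the randomized strong exponential time hypothesis [7].

**Assumption 1 (orthogonal vectors).** *For no $\epsilon>0$ is there a randomized $O(N^{2-\epsilon})$ time algorithm that decides, given two lists $\mathcal A,\mathcal B$ of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$, whether $\langle a,b\rangle=0$ for some $a\in\mathcal A$ and $b\in\mathcal B$.*

## 3 A Hard Kernel and a Matching Algorithm

**Preliminaries: bilinear groups.** A bilinear group $\Gamma$ consists of three cyclic groups of prime order $p$, generators $g_1,g_2$ of the first two, and a nondegenerate bilinear map from the first two into the third. Group operations, equality and the bilinear map are computable in polynomial time.

For a matrix $U$ over $\mathbb F=\mathbb F_p$, write $[U]_i$ for the array $(g_i^{U_{ab}})$. From $R$ and $[U]_i$ one can compute $[RU]_i$. From $[U]_1$ and $[V]_2$ one can test whether $U^\top V=0$. Our second assumption is standard in pairing-based cryptography [8].

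**Assumption 2 (SXDH).** *A polynomial time generator produces, for each $\kappa$, a bilinear group $\Gamma$ with $p>2^\kappa$ and the following property. For $i=1,2$ and independent uniform $\alpha,z,z'\in\mathbb F$, polynomial size circuits distinguish $(\Gamma,[\alpha]_i,[z]_i,[\alpha z]_i)$ from $(\Gamma,[\alpha]_i,[z]_i,[z']_i)$ with advantage $\kappa^{-\omega(1)}$.*

**The kernel.** The input space $X_\star$ consists of the tuples $x=(\Gamma,k,w,[U]_1,[V]_2)$, where $w\in(0,1]$ is rational and $U,V\in\mathbb F^{2k\times k}$ have rank $k$ and satisfy $U^\top V=0$. Define
$$K_\star(x,x')=\begin{cases}w&\text{if }(\Gamma,k,w)=(\Gamma',k',w')\text{ and }U^\top V'=0,\\0&\text{otherwise.}\end{cases}\tag{2}$$
The condition $U^\top V'=0$ says that $U$ and $U'$ have the same column space. This is an equivalence relation, whose classes we call *clusters*. Hence $K_\star$ is positive definite, bounded by one, and computable in time $D^{O(1)}$.

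**Why it is hard.** A reduction from Assumption 1 meets two obstacles. Orthogonality does not define a positive definite kernel. Also, a learner may err on a few points, so it could ignore the one orthogonal pair we are looking for.

We tag points with vectors of $\mathcal A$ and clusters with vectors of $\mathcal B$. We then produce counterfeit inputs, in which a point matches its own cluster and also any cluster with an orthogonal tag. If there is no orthogonal pair, these inputs are indistinguishable from a real sample, and the learner is accurate. If there is one, some points match two clusters, and the learner cannot tell which is their own. It must then make errors at a location that reveals the pair. A logarithmic number of runs detects this.

**The algorithm.** Since each output has at most one nonzero entry, the right-hand side of (1) costs $O(nM)$ for every $T$. The factor $T$ in FALKON comes from iterating. Alg. 1 avoids iterations by forming the system matrix itself, to statistical precision only. It works in the eigenbasis of FALKON's preconditioner, and each example updates just a few columns.

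> **Algorithm 1.**
>
> **Input:** examples $(x_i,y_i)_{i=1}^n$, centers $(\tilde x_a)_{a=1}^M$, parameters $\lambda,s$. Write $\mathbf k(x)=(K(x,\tilde x_a))_{a=1}^M$.
>
> 1. Compute the eigendecomposition $K_{MM}=\sum_{j=1}^qM\sigma_ju_ju_j^\top$, with $\sigma_j>0$. Let $B$ have columns $B_j=u_j/\sqrt{M\sigma_j}$, and put $\pi_j=\min\{1,s(\sigma_j+\lambda)\}$.
> 2. Start from $H=0\in\mathbb R^{M\times q}$ and $Z=0\in\mathbb R^{M\times T}$. For $i=1,\dots,n$:
>    - add $\mathbf k(x_i)y_i^\top/n$ to $Z$;
>    - for each $j$, independently with probability $\pi_j$, add $\mathbf k(x_i)\,(B_j^\top\mathbf k(x_i))/(n\pi_j)$ to column $j$ of $H$.
> 3. Compute $W=B(B^\top H+\lambda I)^{-1}B^\top$.
>
> **Output:** $W$ and $Z$, which represent $\hat f(x)=Z^\top W^\top\mathbf k(x)$.

*Computations.* Since $\sum_j\sigma_j\le1$, an example updates at most $s(1+M\lambda)$ columns on average. Each update costs $O(M)$, and only the nonzero columns of $Z$ are stored. The expected cost is $O(nMs(1+M\lambda)+M^3)$ for every $T$. As in [1], we count arithmetic operations and kernel evaluations. Forming the coefficients $WZ$ explicitly costs $O(M^2T)$ more.

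## 4 Theoretical Analysis

We first consider the basic class and then fast rates. The centers are $M$ additional independent inputs; setting them aside from the training set only changes constants. All exponents are taken to be rational. The proofs are in Sect. D of the appendix.

### 4.1 Main Result

The first result shows that the number of classes need not affect the training time.

**Theorem 1.** *Let $K$ be any kernel as in Sect. 2, $T\ge1$, $\rho\in\mathcal P_T$ and $\delta\in(0,1)$. For $n\ge n_0(\delta)$, Alg. 1 with $\lambda=n^{-1/2}$ and suitable $M,s$ runs in expected time $\widetilde O(n\sqrt n)$, and with probability at least $1-3\delta$,*
$$\mathcal R(\hat f)\le\frac{322}{\delta\sqrt n}.$$

The next theorem is our main result. It asks for only $\sqrt n$ predictions, and it tolerates a polynomial loss in accuracy.

**Theorem 2.** *Under Assumptions 1 and 2, let $K=K_\star$, $\eta\in(0,1)$ and $T=\lfloor n^\nu\rfloor$ with $0\le\nu\le1/2$. No $(n,\lceil\sqrt n\,\rceil)$-algorithm has accuracy $n^{-1/2+\eta/20}$ on $\mathcal P_T$ for all large $n$ and runs in time*
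$$O^*\big(n^{5/4-\eta}\sqrt T\big).$$
*For $\nu=0$ this holds with labels $\pm1$. For $\nu=1/2$ it holds with labels $e_1,\dots,e_T$, and the excluded time is $O^*(n^{3/2-\eta})$.*

For the usual kernel models so few predictions are cheap, and the bound falls on training.

**Corollary 1.** *In the setting of Thm. 2, consider a learner that returns the coefficients of a kernel expansion on $\widetilde O(\sqrt n)$ centers, each center and coefficient having $(D\log n)^{O(1)}$ bits. If its excess risk on $\mathcal P_T$ is $\widetilde O(n^{-1/2})$ with probability $0.995$, then its training time is not $O^*(n^{5/4-\eta}\sqrt T)$ for any $\eta>0$.*

Thus the exponent of statistically optimal multiclass training is exactly $3/2$. We turn to the cost of predictions, in the scalar setting of [1].

**Theorem 3.** *Under Assumptions 1 and 2, let $K=K_\star$, $\eta\in(0,1)$, and let $m$ be any fixed positive integer power of $n$. No $(n,m)$-algorithm has accuracy $n^{-1/2+\eta/20}$ on $\mathcal P_1$ for all large $n$ and runs in time $O^*(m\,n^{1/2-\eta})$.*

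For $m=n$, this shows that the total time of FALKON has the optimal exponent. For large $m$, it shows that no polynomial time training yields an optimal predictor with test time $O^*(n^{1/2-\eta})$. In particular, a FALKON model cannot in general be efficiently distilled into a polynomially faster model of any kind. Table 1 summarizes the situation.

| | train, $T=1$ | train, $T=\sqrt n$ | train and $n$ predictions, $T=1$ | test, $T=1$ |
|---|---|---|---|---|
| Nyström, direct [3] | $n^2$ | $n^2$ | $n^2$ | $\sqrt n$ |
| FALKON [1] | $n\sqrt n$ | $n^2$ | $n\sqrt n$ | $\sqrt n$ |
| **Alg. 1** | $n\sqrt n$ | $n\sqrt n$ | $n\sqrt n$ | $\sqrt n$ |
| **Lower bound** | $n^{5/4}$ | $n\sqrt n$ | $n\sqrt n$ | $\sqrt n$ |

*Table 1: Time needed for optimal generalization. Upper bounds omit logarithms and use classical matrix multiplication. Lower bounds omit arbitrarily small powers of $n$.*

### 4.2 Fast learning rates

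Let $K_x=K(x,\cdot)$ and $C=\mathbb E\,K_x\otimes K_x$. For $r\in[1/2,1]$ and $\gamma\in(0,1]$, the class $\mathcal P_T(r,\gamma)$ is defined by the source and capacity conditions
$$f_{\mathcal H}=C^{r-1/2}g,\quad\|g\|_{\mathcal H}\le1,\qquad\langle K_x,(C+\lambda I)^{-1}K_x\rangle_{\mathcal H}\le\lambda^{-\gamma}\ \text{ a.s., for all }\lambda>0 .$$
The last condition implies the usual bound $\operatorname{Tr}\big(C(C+\lambda I)^{-1}\big)\le\lambda^{-\gamma}$, so our lower bounds also hold for the class defined by that bound. Note that $\mathcal P_T(1/2,1)=\mathcal P_T$. Put
$$\lambda_n=n^{-\frac1{2r+\gamma}},\qquad M_n=\lambda_n^{-\gamma},\qquad\varepsilon_n=\lambda_n^{2r}=M_n/n .$$
For $T=1$, FALKON attains the optimal rate $\varepsilon_n$ in time $\widetilde O(nM_n)$.

**Theorem 4.** *Let $\rho\in\mathcal P_T(r,\gamma)$ and $\delta\in(0,1)$. Run Alg. 1 with*
$$\lambda=\lambda_n,\qquad M=\Big\lceil18M_n\log\frac4{\lambda\delta}\Big\rceil,\qquad s=44\log\frac{2M}\delta .$$
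*If $n\ge22M_n\log(2M/\delta)$, then $\mathcal R(\hat f)\le322\,\varepsilon_n/\delta$ with probability at least $1-3\delta$. The expected time is $\widetilde O(nM_n)$ for every $T$.*

**Theorem 5.** *Under Assumptions 1 and 2, let $K=K_\star$ and $\eta\in(0,1)$. No $(n,m)$-algorithm has accuracy $\varepsilon_nn^{\eta/20}$ on $\mathcal P_T(r,\gamma)$ for all large $n$ and runs in time $O^*(\mathsf t_n\,n^{-\eta})$, in either of the following cases.*

1. *$T=\lfloor n^\nu\rfloor$ with $0\le\nu\le\frac{2r}{2r+\gamma}$, $\ m=\lceil M_n\rceil$, and $\mathsf t_n=nM_n\sqrt{T\varepsilon_n}$.*
2. *$T=1$, $\ m$ is a fixed positive integer power of $n$, and $\mathsf t_n=mM_n$.*

*In case 1 the labels can be taken in $\{\pm e_1,\dots,\pm e_T\}$, and in $\{e_1,\dots,e_T\}$ when $\nu=\frac{2r}{2r+\gamma}$.*

For the largest $\nu$ we have $\mathsf t_n\asymp nM_n$. So the number of examples times the effective dimension is the cost of multiclass training throughout the range of rates studied in [1]. The proof of Thm. 5 is unchanged if the algorithm receives any polynomial number of examples in place of $n$. More data therefore cannot buy time below these bounds.

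---

# Supplementary Materials

- **A.** *Definitions and Notation* introduces the real and the counterfeit inputs.
- **B.** *Indistinguishability Results* shows what the counterfeit inputs hide.
- **C.** *Probabilistic Estimates* contains the isolation and concentration arguments.
- **D.** *Proof of the Main Results* combines the previous sections.
- **E.** *Longer Comparison with Previous Works* gives the origin of the ideas used.

## A Definitions and Notation

In Sects. A and B all dimensions and list lengths are bounded by a fixed polynomial in $\kappa$. We write $X\approx Y$ if polynomial size circuits distinguish $X$ from $Y$ with advantage $\kappa^{-\omega(1)}$.

Each step below is an equality in law, a change of $\kappa^{O(1)}/p$ in total variation, or a polynomial size reduction to Assumption 2. The bounds are therefore uniform in the fixed data, and can be summed over polynomially many steps. If $X\approx Y$, then an efficiently computable, polynomially bounded count has the same expectation under both, up to $\kappa^{-\omega(1)}$.

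We use Assumption 2 in the following form. For independent uniform scalars $\alpha_a$ and uniform vectors $z,z_a$,
$$\big(\Gamma,([\alpha_a]_i,[\alpha_az]_i)_a\big)\approx\big(\Gamma,([\alpha_a]_i,[z_a]_i)_a\big),\qquad i=1,2.\tag{3}$$
To see this, replace the products $\alpha_az_l$ by uniform values one at a time. In each step all the other entries can be computed from $[\alpha_a]_i$, $[z_l]_i$ and known exponents.

**Encodings.** A *configuration* is a list of left vectors $U_a$ and a list of right vectors $V_b$ in $\mathbb F^{2k}$. Its *encoding* is
$$\big(\Gamma,\ ([RU_a]_1)_a,\ ([R^{-\top}V_b]_2)_b\big),$$
where $R$ is uniform in $GL_{2k}(\mathbb F)$ and independent of the configuration. We use two facts repeatedly.

- The encoding can be sampled from $([U_a]_1)_a$ and $([V_b]_2)_b$. Hence (3) may be applied inside a configuration.
- A *change of basis* applies an invertible matrix $S$ to all left vectors and $S^{-\top}$ to all right vectors. It preserves the law of the encoding, even when $S$ is random and depends on the configuration.

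Let $u=(u_a)$ and $v=(v_b)$ be lists of nonzero integer vectors of dimension less than $k$, padded with zeros when needed. Their entries and inner products will have modulus below $2^\kappa$, so these vanish modulo $p$ only if they vanish. Let $\mathsf{Enc}(u,v)$ be the encoding of $(\alpha_au_a),(\beta_bv_b)$, with independent uniform scalars $\alpha_a,\beta_b$. The *zero pattern* of $(u,v)$ is the set $\{(a,b):\langle u_a,v_b\rangle=0\}$.

**Real inputs.** Fix $k,w$ and $d<p$. Given $\Gamma$ and $R$, a *random point of cluster $j\in[d]$* has
$$U=R\begin{pmatrix}S\\ jS\end{pmatrix},\qquad V=R^{-\top}\begin{pmatrix}j\tilde S\\-\tilde S\end{pmatrix},$$
with $S,\tilde S$ independent and uniform in $GL_k(\mathbb F)$. For points of clusters $j$ and $j'$ we have $U^\top V'=(j'-j)S^\top\tilde S'$. So these points lie in $X_\star$, and their kernel value is $w\mathbf 1\{j=j'\}$.

For a list $c=(c_i)$ of clusters, $\mathsf{Real}(c)$ draws $\Gamma$ and a uniform $R$, and returns independent random points of the clusters $c_i$.

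**Counterfeit inputs.** Suppose that each point $i$ has a tag $a_i$ and each cluster $j$ has a tag $b_j$. The tags are nonzero vectors in $\{0,1\}^h$, and $k=2h^2+1$. Put
$$u_i=(1,c_i)\otimes a_i\otimes b_{c_i},\qquad v_i=(c_i,-1)\otimes b_{c_i}\otimes a_i ,$$
so that
$$\langle u_i,v_{i'}\rangle=(c_{i'}-c_i)\,\langle a_i,b_{c_{i'}}\rangle\,\langle a_{i'},b_{c_i}\rangle.\tag{4}$$
The procedure $\mathsf{Sim}(c,a,b)$ repeats each $u_i$ and $v_i$ exactly $k$ times and applies $\mathsf{Enc}$. It uses the resulting $k+k$ columns as the arrays $[U]_1,[V]_2$ of point $i$. Each point costs time polynomial in $\kappa$ and $h$. No search for orthogonal pairs is involved.

## B Indistinguishability Results

We first show that a block of coordinates is hidden when the other side does not use it. We deduce that only the zero pattern is visible, and apply this to $\mathsf{Sim}$.

**Lemma 1 (hidden block).** *Split the coordinates of an efficiently samplable configuration into two blocks. Suppose that every right vector vanishes on the second block, and that the left vectors are*
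$$(\alpha_ax_a,\ \alpha_a\xi_a+\xi'_a),\qquad x_a\ne0 .$$
*Here the $\alpha_a$ are independent and uniform, and independent of all the $x_a,\xi_a,\xi'_a$ and of the right vectors. Then any two choices of $(\xi_a,\xi'_a)_a$ give indistinguishable encodings. The same holds with left and right exchanged.*

*Proof.* Apply the change of basis $(x,\xi)\mapsto(x,\xi+Zx)$, where $Z$ is a uniform matrix. On right vectors it acts by $(v,v')\mapsto(v-Z^\top v',v')$, so it fixes them. The second block of left vector $a$ gains the term $\alpha_aZx_a$.

By (3) we may replace the matrices $\alpha_aZ$ by independent uniform matrices $Z_a$. Since $x_a\ne0$, the second blocks are now uniform and independent of everything else, whatever $\xi_a$ and $\xi'_a$ were. ∎

**Lemma 2 (only the zero pattern is visible).** *If $(u,v)$ and $(u',v')$ have the same zero pattern, then $\mathsf{Enc}(u,v)\approx\mathsf{Enc}(u',v')$.*

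*Proof.* Write $\mathbb F^{2k}=\mathbb F^{k-1}\oplus\mathbb F^k\oplus\mathbb F$. Consider four configurations, in which all scalars are independent and uniform:

| | left vectors | right vectors |
|---|---|---|
| (i) | $(\alpha_au_a,\,0,\,0)$ | $(\beta_bv_b,\,0,\,0)$ |
| (ii) | $(\alpha_au_a,\,\alpha'_au'_a,\,0)$ | $(\beta_bv_b,\,0,\,0)$ |
| (iii) | $(\alpha_au_a,\,\alpha'_au'_a,\,0)$ | $(0,\,\beta_bv'_b,\,0)$ |
| (iv) | $(0,\,\alpha'_au'_a,\,0)$ | $(0,\,\beta_bv'_b,\,0)$ |

The encoding of (i) is $\mathsf{Enc}(u,v)$. After a permutation of coordinates, which is a change of basis, the encoding of (iv) is $\mathsf{Enc}(u',v')$. Lemma 1 gives (i) $\approx$ (ii) and (iii) $\approx$ (iv).

We pass from (ii) to (iii) one right vector at a time. Fix $b$, merge the first two blocks, and put $W_a=(\alpha_au_a,\alpha'_au'_a)$. The left vectors are $(W_a,0)$. Right vector $b$ is $(\beta_b\omega,0)$, where $\omega=(v_b,0)$ before the step and $\omega=(0,v'_b)$ after it. The other right vectors are independent uniform multiples of fixed nonzero vectors with last coordinate zero. We transform both cases into the same configuration.

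First, all left vectors vanish on the last coordinate. By Lemma 1 we may change right vector $b$ to $(\beta_b\omega,\beta_b)$.

Second, draw a uniform $z\in\mathbb F\setminus\{0\}$ and apply
$$(W,\xi)\mapsto\big(W,\ z(\xi+\langle\omega,W\rangle)\big)\ \text{ on the left},\qquad(V,\xi')\mapsto(V-\xi'\omega,\ \xi'/z)\ \text{ on the right}.$$
These maps preserve the pairing between left and right vectors, so they form a change of basis. The left vectors become $(W_a,z\langle\omega,W_a\rangle)$. Right vector $b$ becomes $(0,\beta_b/z)$, and $\beta_b/z$ is uniform and independent of $z$. The other right vectors do not change.

Third, the last coordinate of left vector $a$ is now $z\alpha_a\langle u_a,v_b\rangle$ in one case and $z\alpha'_a\langle u'_a,v'_b\rangle$ in the other, and $z$ occurs nowhere else. By (3), replace $z\alpha_a$, respectively $z\alpha'_a$, by fresh uniform scalars. In both cases this coordinate becomes zero if $(a,b)$ is in the zero pattern, and independent uniform otherwise. The two configurations now have the same law. ∎

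**Lemma 3 (counterfeit inputs).**

1. *If $\langle a_i,b_j\rangle\ne0$ for all $i,j$, then $\mathsf{Sim}(c,a,b)\approx\mathsf{Real}(c)$.*
2. *Suppose that the set of orthogonal (point, cluster) pairs is $I\times\{j'\}$, and that $c_i=j\ne j'$ for all $i\in I$. Obtain $c'$ from $c$ by moving the points of $I$ to cluster $j'$, and obtain $b'$ from $b$ by exchanging $b_j$ and $b_{j'}$. Then $\mathsf{Sim}(c,a,b)\approx\mathsf{Sim}(c',a,b')$.*

*Proof.* 1. In $\mathsf{Real}(c)$, replace all the matrices $S,\tilde S$ by uniform matrices. Each replacement costs $O(1/p)$ in total variation. By (3), replace all their columns by $\alpha_az$ and $\beta_bz'$ respectively, with common uniform vectors $z,z'\in\mathbb F^k$.

With probability $1-O(1/p)$ we have $\langle z,z'\rangle\ne0$. Let $Q$ have first column $z$, followed by a basis of $z'^\perp$. Then $Q$ is invertible, $Q^{-1}z=e_1$ and $Q^\top z'=\langle z,z'\rangle e_1$. Apply the change of basis $I_2\otimes Q^{-1}$, absorb $\langle z,z'\rangle$ into the $\beta_b$, and permute coordinates.

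The result is $\mathsf{Enc}$ applied to the vectors $(1,c_i)$ and $(c_i,-1)$, each repeated $k$ times. Their zero pattern is $\{c_i=c_{i'}\}$. By (4) this is also the zero pattern of $\mathsf{Sim}(c,a,b)$, so Lemma 2 applies.

2\. By (4), both calls have the following zero pattern. Two points outside $I$ match when they have the same cluster. Two points in $I$ always match. A point in $I$ matches a point $i'\notin I$ when $c_{i'}\in\{j,j'\}$. Lemma 2 applies again. ∎

## C Probabilistic Estimates

The first lemma states what the lower bound proofs must construct. It uses the isolation idea of [11].

**Lemma 4.** *Let $h=\lceil\log^2N\rceil+2$ and $N_{\mathcal A},N_{\mathcal B}\le N$. Suppose that a randomized procedure, called a trial, takes lists of $N_{\mathcal A}$ and $N_{\mathcal B}$ nonzero vectors in $\{0,1\}^h$ and runs in time $\mathsf t\ge N_{\mathcal A}+N_{\mathcal B}$. It outputs at most $2N$ numbers, each with second moment at most $4$. Assume that*

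- *if there is no orthogonal pair, every output has mean at most $0.02$;*
- *if there is exactly one, some output has mean at least $0.08$.*

*Then the problem of Assumption 1 can be solved in time $\widetilde O\big(N^2\,\mathsf t/(N_{\mathcal A}N_{\mathcal B})\big)$.*

*Proof.* By the median of means, $O(\log N)$ trials estimate all the means within $0.02$, with failure probability at most $N^{-3}$. Comparing the largest estimate with $0.05$ gives a test that separates the two cases.

Given a general instance, draw $i,i'$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$. Keep each vector of $\mathcal A$ with probability $2^{-i}$, and each vector of $\mathcal B$ with probability $2^{-i'}$. If a set has $z$ elements and $2z\le2^i<4z$, exactly one of them is kept with probability at least $z2^{-i}(1-z2^{-i})\ge1/8$. Apply this to the vectors of $\mathcal A$ that have an orthogonal partner, and then to the partners of the survivor. If an orthogonal pair exists, exactly one survives with probability $\Omega(1/\log^2N)$.

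Replace each kept $a$ by $(a,0,1)$ and each kept $b$ by $(b,1,0)$. Replace discarded vectors by the all-ones vector, which is also used for padding. Split the lists into blocks of sizes $N_{\mathcal A}$ and $N_{\mathcal B}$, and test all the at most $4N^2/(N_{\mathcal A}N_{\mathcal B})$ pairs of blocks.

Repeat the whole procedure $O(\log^2N)$ times, and accept if any test does. A yes-instance is accepted with probability at least $2/3$. By a union bound, a no-instance is accepted with probability $o(1)$. ∎

The next two lemmas concern Alg. 1, under the hypotheses of Thm. 4. Let $C_M=\frac1M\sum_aK_{\tilde x_a}\otimes K_{\tilde x_a}$, and write $A_\lambda=A+\lambda I$.

**Lemma 5.** *With probability at least $1-\delta$, we have $C_\lambda\preceq2(C_M+\lambda I)$.*

*Proof.* This is immediate if $\lambda\ge\|C\|$. Otherwise, Prop. 8 of [3] gives, with probability $1-\delta$,
$$\lambda_{\max}\big(C_\lambda^{-1/2}(C-C_M)C_\lambda^{-1/2}\big)\le\frac{2\beta}{3M}+\sqrt{\frac{2\beta M_n}M},\qquad\beta=\log\frac{4\operatorname{Tr}C}{\lambda\delta}.$$
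Since $\operatorname{Tr}C\le1\le M_n$, the right side is at most $\frac1{27}+\frac13<\frac12$. ∎

Fix centers for which Lemma 5 holds. The functions $\varphi_j(x)=B_j^\top\mathbf k(x)$ form an orthonormal basis of $\mathcal H_M=\operatorname{span}\{K_{\tilde x_a}\}$, and $C_M\varphi_j=\sigma_j\varphi_j$. Put $\varphi=(\varphi_j(x))_j$ and $\Sigma=\mathbb E\varphi\varphi^\top$. Then
$$\Sigma_\lambda\preceq2\operatorname{diag}(\sigma_j+\lambda),\qquad\varphi^\top\Sigma_\lambda^{-1}\varphi\le M_n,\qquad\sum_j\frac{\varphi_j^2}{\sigma_j+\lambda}\le2M_n .\tag{5}$$
The first inequality is Lemma 5 restricted to $\mathcal H_M$. The second follows from the capacity condition, because $\varphi^\top\Sigma_\lambda^{-1}\varphi=\sup_{f\in\mathcal H_M}f(x)^2/\langle f,C_\lambda f\rangle$. The third follows from the first two.

Let $\tilde\varphi_j=\xi_j\varphi_j/\pi_j$, where the $\xi_j$ are independent Bernoulli variables with means $\pi_j$. The matrix $\tilde\Sigma=B^\top H$ of Alg. 1 is an average of $n$ independent copies of $\varphi\tilde\varphi^\top$, which has mean $\Sigma$. By (5),
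$$\mathbb E\,\tilde\varphi\tilde\varphi^\top=\Sigma+\operatorname{diag}\big((\pi_j^{-1}-1)\Sigma_{jj}\big)\preceq\Sigma+\frac2sI.\tag{6}$$

**Lemma 6.** *With probability at least $1-\delta$, we have $\|\Sigma_\lambda^{-1/2}(\tilde\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|\le1/2$.*

*Proof.* Put $\psi=\Sigma_\lambda^{-1/2}\varphi$, $\tilde\psi=\Sigma_\lambda^{-1/2}\tilde\varphi$, $A=\psi\tilde\psi^\top$ and $\Lambda=M_n(1+\frac2{s\lambda})$. Only the coordinates with $\pi_j<1$ are perturbed, and for these $\pi_j=s(\sigma_j+\lambda)\ge s\lambda$. So (5) gives
$$\|\tilde\psi-\psi\|^2\le\frac1\lambda\sum_{\pi_j<1}\frac{\varphi_j^2}{\pi_j^2}\le\frac{2M_n}{s^2\lambda^2},\qquad\mathbb E\big[\|\tilde\psi\|^2\,\big|\,x\big]\le M_n+\frac1\lambda\sum_{\pi_j<1}\frac{\varphi_j^2}{\pi_j}\le\Lambda .$$
Hence $\|A\|\le\Lambda$ and $\mathbb EAA^\top\preceq\Lambda\,\mathbb E\psi\psi^\top\preceq\Lambda I$. By (6), also $\mathbb EA^\top A\preceq M_n\,\mathbb E\tilde\psi\tilde\psi^\top\preceq\Lambda I$.

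Under these three bounds, the matrix Bernstein inequality [12, Cor. 6.2.1] states that an average of $n$ independent copies of the $q\times q$ matrix $A$ deviates from its mean by $t$ or more with probability at most
$$2q\exp\Big(-\frac{nt^2/2}{\Lambda+2\Lambda t/3}\Big).$$
For $t=1/2$ this is at most $2Me^{-3n/(32\Lambda)}$. Since $M_n/\lambda\le n$, the hypotheses give $\Lambda\le M_n+2n/s\le n/(11\log(2M/\delta))$. The claim follows. ∎

## D Proof of the Main Results

Thm. 1 is Thm. 4 with $r=1/2$ and $\gamma=1$. Thms. 2 and 3 are the two cases of Thm. 5 for the same values.

### D.1 Main result (I): the upper bound

*Proof of Thm. 4.* The time bound follows from Sect. 3, since $M\lambda=\widetilde O(1)$ and $M_n^2\le n$. For the risk, fix centers as in Lemma 5. Let $\Pi$ be the orthogonal projection onto $\mathcal H_M$. We identify elements of $\mathcal H_M^T$ with their $q\times T$ coordinate matrices, equipped with the Frobenius norm. Define $f_\lambda=\Sigma_\lambda^{-1}\Pi Cf_{\mathcal H}$.

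*Bias.* Since $C_M(I-\Pi)=0$, Lemma 5 gives $\|C^{1/2}(I-\Pi)\|^2\le\lambda$. The Cordes inequality states that $\|A^tA'^t\|\le\|AA'\|^t$ for positive operators and $t\in[0,1]$. It yields $\|(I-\Pi)C^{r-1/2}\|\le\lambda^{r-1/2}$, and therefore
$$\|(I-\Pi)f_{\mathcal H}\|_\rho\le\lambda^r .$$
Next,
$$\Sigma_\lambda(f_\lambda-\Pi f_{\mathcal H})=\Pi C(I-\Pi)f_{\mathcal H}-\lambda\Pi f_{\mathcal H}.$$
As $\|\Sigma_\lambda^{-1/2}\Pi C_\lambda^{1/2}\|\le1$, we obtain
$$\|\Sigma_\lambda^{1/2}(f_\lambda-\Pi f_{\mathcal H})\|\le\lambda^r+\lambda\|C_\lambda^{-1/2}C^{r-1/2}\|\le2\lambda^r .$$
Hence $\|f_\lambda-f_{\mathcal H}\|_\rho\le3\lambda^r$ and $\|f_\lambda\|_{\mathcal H}\le1+2\lambda^{r-1/2}\le3$.

*Variance.* The output of Alg. 1 satisfies $(\tilde\Sigma+\lambda I)(\hat f-f_\lambda)=\Delta$, where
$$\Delta=\frac1n\sum_{i=1}^n\varphi^{(i)}\big(y_i-f_\lambda^\top\tilde\varphi^{(i)}\big)^\top-\lambda f_\lambda$$
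and $\varphi^{(i)},\tilde\varphi^{(i)}$ are the vectors $\varphi,\tilde\varphi$ of example $i$. Optimality of $f_{\mathcal H}$ gives $\mathbb E\varphi y^\top=\Pi Cf_{\mathcal H}=\Sigma_\lambda f_\lambda$, so $\mathbb E\Delta=0$. By (5), (6) and $s\ge2$,
$$\mathbb E\|\Sigma_\lambda^{-1/2}\Delta\|^2\le\frac{M_n}n\,\mathbb E\|y-f_\lambda^\top\tilde\varphi\|^2\le\varepsilon_n\big(2+4\|f_\lambda\|_{\mathcal H}^2\big)\le38\,\varepsilon_n .$$
On the event of Lemma 6, $\tilde\Sigma+\lambda I$ is invertible and $\|\hat f-f_\lambda\|_\rho\le2\|\Sigma_\lambda^{-1/2}\Delta\|$. By Markov's inequality, with total probability at least $1-3\delta$,
$$\mathcal R(\hat f)\le18\,\varepsilon_n+8\cdot38\,\varepsilon_n/\delta\le322\,\varepsilon_n/\delta .\qquad∎$$

For $K_\star$, the eigenvectors of $K_{MM}$ can be taken to be normalized cluster indicators, and $\tilde\Sigma$ is then diagonal. For this kernel the time bound therefore also holds in the word-RAM model of the lower bounds, up to a factor $D^{O(1)}$.

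### D.2 Main result (II): the lower bounds

Suppose that an algorithm as in Thm. 5 exists. We build a trial for Lemma 4 with $N=n^{\Theta(1)}$ and $\mathsf t\le N_{\mathcal A}N_{\mathcal B}\,n^{-\Omega(1)}$. This contradicts Assumption 1.

**Common parameters.** Put $\zeta=\eta/10$. Let $\mu$ be the power of two in $[\lambda_nn^\zeta,2\lambda_nn^\zeta)$, let $d$ be the largest even integer not exceeding $\mu^{-\gamma}/2$, and let $w=2d\mu\le1$. Denote the assumed accuracy by $\varepsilon=\varepsilon_nn^{\zeta/2}$. For large $n$,
$$d=n^{\Omega(1)},\qquad M_nn^{-\zeta}/8\le d\le M_n,\qquad\varepsilon/\mu^{2r}\le n^{-\zeta/2}.\tag{7}$$

Take $\kappa=\lceil n^{c'}\rceil$, with $c'>0$ so small that the factor $D^c$ times the cost of generating one point is at most $n^\zeta$. A trial runs the algorithm with a clock, and reads missing predictions as zero. It generates each training example only when the algorithm first reads it. This is possible because the examples are independent given $\Gamma$, $R$ and the other global choices. One run thus costs $\widetilde O(\mathsf t_nn^{-9\zeta})$.

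**Lemma 7.** *Let the inputs be supported on $d$ clusters of weight $w$, with masses $\rho_j\ge1/(2d)$. Suppose that $f(x)=\mathbb E[y\mid x]$ is constant on each cluster and that $\|f\|_\rho\le\mu^r$. Then $\rho\in\mathcal P_T(r,\gamma)$, with $f_{\mathcal H}=f$.*

*Proof.* The cluster indicators are orthogonal in $\mathcal H$ and have squared norm $1/w$. They are eigenfunctions of $C$ with eigenvalues $w\rho_j\ge\mu$. Thus $f=C^{r-1/2}g$, with
$$\|g\|_{\mathcal H}^2=\sum_j(w\rho_j)^{-2r}\rho_j\|f(j)\|^2\le1 .$$
For $x$ in cluster $j$ and any $\lambda>0$,
$$\langle K_x,C_\lambda^{-1}K_x\rangle=\frac w{w\rho_j+\lambda}\le\frac{2d\mu}{\mu+\lambda}\le2d\,(\mu/\lambda)^\gamma\le\lambda^{-\gamma}.\qquad∎$$

We begin with the second case of the theorem, which shows the argument in its simplest form.

*Proof of Thm. 5, case 2.* Given $N$, take the largest $n$ for which $m\le N$. Put $N_{\mathcal A}=m$ and $N_{\mathcal B}=d$, and let $y_0$ be the power of two in $(\mu^r/2,\mu^r]$.

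*The trial.* Make the following choices, uniformly and independently:

- signs $\chi\in\{\pm1\}^d$;
- a cluster $c_i$ for each of the $n+m$ points;
- a bijection that tags the test points with the entries of $\mathcal A$;
- a bijection that tags the clusters with the entries of $\mathcal B$.

Training point $i$ gets the all-ones tag and the label $y_0\chi_{c_i}$. Run the algorithm on the inputs produced by $\mathsf{Sim}$. For each $a\in\mathcal A$, output $Y_a=\mathbf 1\{\chi_{c_t}\hat y_t\le0\}$, where $t$ is the test point tagged $a$.

*No orthogonal pair.* By Lemma 3(1) we may replace $\mathsf{Sim}$ by $\mathsf{Real}$, changing each mean by $o(1)$. Given $\Gamma,R,\chi$, the data are then an independent sample from a distribution covered by Lemma 7. A sign error costs a squared error of at least $y_0^2$, and $a$ tags a uniform test position. Hence, by (7),
$$\mathbb EY_a\le0.01+\varepsilon/y_0^2+o(1)\le0.02 .$$

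*One orthogonal pair $(a,b)$.* Let $j$ be the cluster of the point tagged $a$, and let $j'$ be the cluster tagged $b$. The event $F=\{\chi_j\ne\chi_{j'}\}$ has probability $(1-1/d)/2$.

On $F$, move this point to $j'$ and exchange the tags of $j$ and $j'$. This is a measure-preserving involution of $F$, and it leaves the training labels unchanged. By Lemma 3(2), it changes the inputs indistinguishably. Every prediction is an error for at least one of the two opposite signs. Hence $2\,\mathbb E[Y_a\mathbf 1_F]\ge\Pr(F)-o(1)$, and $\mathbb EY_a\ge0.24$.

*Time.* A trial costs $\widetilde O(mM_nn^{-9\zeta}+m)$. By (7) this is at most $md\,n^{-\Omega(1)}$. ∎

In the first case there are too few test points to carry $\mathcal A$. We attach its vectors to small pieces of the distribution instead.

*Proof of Thm. 5, case 1.* Take $n=N$ and define
$$L=\min\{T,\lceil4\mu^{-2r}\rceil\},\qquad P=\lceil2\mu^{-r}/\sqrt L\,\rceil .$$
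We use only the first $L$ output coordinates. From $\mu<2\lambda_nn^\zeta$ and $T\le1/\varepsilon_n$ we get $L\ge Tn^{-2\zeta}$, and
$$4\mu^{-2r}\le P^2L\le25\mu^{-2r},\qquad PL\ge\sqrt{T/\varepsilon_n}\;n^{-2\zeta}.\tag{8}$$
If $\nu=\frac{2r}{2r+\gamma}$, then $P=1$ for large $n$.

*The distributions.* For each $\ell\in[L]$, create $dP+d/2$ *positive packets* with label $e_\ell$ and $d(P-1)$ *negative packets* with label $-e_\ell$. There are no negative packets when $P=1$.

An assignment of packets to clusters is *balanced* if, for all $j$ and $\ell$, cluster $j$ receives $P-1$ packets with label $-e_\ell$ and $P+\theta_{j\ell}$ packets with label $e_\ell$, where $\theta_{j\ell}\in\{0,1\}$. For each $\ell$, exactly half of the $\theta_{j\ell}$ then equal one. To draw an example, pick a uniform packet and return a random point of its cluster, together with its label.

Cluster $j$ holds $N_j\in[(2P-1)L,\,2PL]$ of the $dL(2P-\frac12)$ packets. Hence $d\rho_j\in[2/3,4/3]$, and the regression function is
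$$f_\ell(j)=\frac{1+\theta_{j\ell}}{N_j}.$$
By (8), $\|f(j)\|^2\le4/(P^2L)\le\mu^{2r}$, so Lemma 7 applies. Given $\Gamma$ and $R$, the distribution depends on the assignment only through $\theta$.

*The trial.* Put $N_{\mathcal A}=L(dP+d/2)$ and $N_{\mathcal B}=d$. Then $N_{\mathcal A}=O(\mu^{-2r-\gamma})=o(N)$. Split $\mathcal A$ in a fixed way into $L$ equal parts $\mathcal A_1,\dots,\mathcal A_L$. Make the following choices, uniformly and independently:

- a permutation $i\mapsto\ell(i)$ of $[L]$;
- a balanced assignment;
- a bijection $b\mapsto j(b)$ that tags the clusters with the entries of $\mathcal B$;
- a packet for each of the $n+m$ points.

The entries of $\mathcal A_i$ tag the positive packets with label $e_{\ell(i)}$, in a fixed order. Negative packets get the all-ones tag. Each point inherits the cluster, the label and the tag of its packet. Write $c(a)$ for the cluster of the packet tagged $a$.

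Run the algorithm on the inputs produced by $\mathsf{Sim}$. With $\tau=1/(12PL)$, compute the error counts
$$E_{j\ell}=\frac dm\,\#\big\{\text{test points }t\text{ in cluster }j:\ |\hat y_{t\ell}-f_\ell(j)|\ge\tau\big\}.$$
Output the numbers
$$Y_a=E_{c(a),\ell(i)}\quad(a\in\mathcal A_i,\ i\in[L]),\qquad\quad Y_{b,i}=E_{j(b),\ell(i)}\quad(b\in\mathcal B,\ i\in[L]).$$
Given the first three choices, the number of test points in cluster $j$ is binomial with parameters $m$ and $\rho_j$. Since $m\ge d$, each output has second moment at most $(4/3)^2+4/3<4$.

*No orthogonal pair.* By Lemma 3(1), replace $\mathsf{Sim}$ by $\mathsf{Real}$. The average of the $E_{j\ell}$ is the fraction of pairs $(t,\ell)$ with error at least $\tau$. By the accuracy guarantee, (7) and (8), its expectation $\bar E$ satisfies
$$\bar E\le0.01+\frac{\varepsilon}{L\tau^2}=0.01+144P^2L\,\varepsilon=0.01+o(1).$$
Given $\theta$, the array $(E_{j\ell})$ is now independent of the pairs $(j(b),\ell(i))$ and $(c(a),\ell(i))$. The first pair is uniform. The second equals $(j,\ell)$ with probability
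$$\frac{P+\theta_{j\ell}}{L(dP+d/2)}\le\frac4{3dL}.$$
So every output has mean at most $\frac43\bar E+o(1)\le0.02$.

*One orthogonal pair $(a,b)$.* Let $a\in\mathcal A_i$, and put $\ell=\ell(i)$, $j=c(a)$ and $j'=j(b)$. The event
$$F=\{\theta_{j\ell}=1,\ \theta_{j'\ell}=0\}$$
has probability $\frac{P+1}{2P+1}\cdot\frac12\ge\frac14$.

Let $\omega\in F$ be an outcome of the four choices. Obtain $\omega'$ by moving the packet tagged $a$ from $j$ to $j'$, and exchanging the tags of these two clusters. The new assignment is balanced, and $\omega\mapsto\omega'$ is a measure-preserving involution of $F$. No label changes. By Lemma 3(2), with $I$ the set of points drawn from this packet, the inputs under $\omega$ and under $\omega'$ are indistinguishable.

Both $Y_{b,i}$ under $\omega$ and $Y_a$ under $\omega'$ count errors in cluster $j'$ and coordinate $\ell$. Let $N'$ be the number of packets in $j'$ under $\omega$, so that $2\le N'\le2PL$. The correct value is $1/N'$ under $\omega$ and $2/(N'+1)$ under $\omega'$. The difference is
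$$\frac{N'-1}{N'(N'+1)}\ge\frac1{3N'}\ge2\tau .$$
A test point that lies in $j'$ under $\omega$ also lies in $j'$ under $\omega'$. Whatever is predicted at that point is an error in at least one of the two cases. Therefore
$$\mathbb E[Y_{b,i}\mid\omega]+\mathbb E[Y_a\mid\omega']\ \ge\ \frac dm\,\#\{\text{test points in }j'\text{ under }\omega\}-o(1).$$
The event $F$ is independent of the packets drawn for the test points, and $d\rho_{j'}\ge2/3$. Integrating over $F$ gives
$$\mathbb EY_{b,i}+\mathbb EY_a\ge\tfrac14\cdot\tfrac23-o(1).$$
So one of the two means is at least $0.08$.

*Time.* We have $\mathsf t_n=M_n^2\sqrt{T/\varepsilon_n}$, so (7) and (8) give
$$N_{\mathcal A}N_{\mathcal B}\ge d^2PL\ge\mathsf t_nn^{-4\zeta}/64 .$$
A trial costs $\widetilde O(\mathsf t_nn^{-9\zeta}+N_{\mathcal A}+mL)$. The term $mL$ is absorbed by the first, because the algorithm writes that many numbers within its time bound. The cost is thus at most $N_{\mathcal A}N_{\mathcal B}\,n^{-\Omega(1)}$. ∎

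*Proof of Cor. 1.* We may assume $\eta<0.05$. Evaluating the expansion at $\lceil\sqrt n\,\rceil$ test inputs takes $\widetilde O(n)$ kernel evaluations, followed by the product of a $\lceil\sqrt n\,\rceil\times\widetilde O(\sqrt n)$ matrix and an $\widetilde O(\sqrt n)\times T$ matrix. With Strassen's algorithm on $T\times T$ blocks, the product costs $\widetilde O(nT^{0.81})$. Since $T\le\sqrt n$, this is $O(n^{1.16}\sqrt T)$.

By Markov's inequality, the mean squared error on the test inputs is at most $200$ times the excess risk with probability $0.995$. A faster learner would therefore give an algorithm excluded by Thm. 2. ∎

## E Longer Comparison with Previous Works

**Lower bounds for kernel methods.** Cesa-Bianchi, Mansour and Shamir [4] bound the optimization error of algorithms that read few kernel entries. Fernandez, Woodruff and Yasuda [5] determine, up to logarithms, the number of entries needed to approximate the ridge regression coefficients. Kernels made of constant blocks are the basic hard instances in both papers, and we borrow that choice. Those instances are solved quickly by hashing once the inputs are visible. The work here is to keep them hard when the inputs and the kernel formula are both available.

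Backurs, Indyk and Schmidt [6] obtain nearly quadratic time lower bounds for the Gaussian kernel, under the strong exponential time hypothesis. They require relative precision $\exp(-\omega(\log^2n))$ on worst-case data. Cryptographic hardness of learning, as in [13], allows arbitrary predictors but separates polynomial from superpolynomial time. To our knowledge, no earlier result gives a superlinear time lower bound for attaining the minimax rates of kernel regression by arbitrary algorithms.

**Tools in the reduction.** Equivalence relations that are easy to test but hard to hash are studied in [17], and equality tests based on bilinear groups appear in [18]. Lemma 2 is a form of the predicate privacy introduced by Shen, Shi and Waters [9], and our proof uses the dual basis technique of [10].

The idea of using cryptography to turn worst-case hardness into average-case hardness appears in [14]. Ilango and Lombardi [15] give fine-grained versions based on obfuscation. The use of sensitivity to local changes to decide satisfiability appears in [16]. What we add is the move of a packet between two clusters through a counterfeit input, which places such a change between two legitimate regression problems.

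**The algorithm.** Sampling a few coordinates of each example is standard in attribute-efficient regression [19, 20]. Alg. 1 applies it to just one factor of the system matrix, in the eigenbasis of the preconditioner of [1]. The bias analysis follows [3].
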